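# A Short Proof of Screening Consistency for Portal Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Portal nodes screening, due to Zhu, Chang, Li and Wang (2019), looks for the influential users of a network by thresholding one regression $R^2$ per node. We give a short, self-contained proof of their screening consistency theorem. The setting is theirs: sub-Gaussian noise, a fixed number of sub-Gaussian exogenous covariates, independent time periods, a signal of exact order $N^{\zeta-1}$, and an eigenvalue condition on the response covariance. The proof treats the square root of the screening measure as a cosine, so that one scalar Chernoff bound and the Cauchy–Schwarz inequality suffice. It needs only $T\gg N^{1-\zeta}\log N$ periods for $N$ nodes, instead of $(N^{2-2\zeta}\log N)^\xi$ with $\xi>1$. We also show that the original signal and eigenvalue conditions together exclude all portal nodes when $N$ is large. Our proof does not use this fact, and it applies equally under an observable condition on the network that allows portal nodes.

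KEY WORDS: Network Autoregression; Portal Nodes; Screening Consistency; Principal Angle.

## 1. INTRODUCTION

On a social platform, a few accounts often drive the activity of many others, and locating them is a basic task in network data analysis. Network autoregression (Zhu et al., 2017) is a natural framework for this task once the influence coefficient may vary across nodes. For example, Peng (2019) selects leaders by a two-stage Lasso, Wu et al. (2022) model inward and outward influence jointly, and Ma et al. (2025) study a sparse influence regression.

This article concerns the method of Zhu et al. (2019), who call the influential users *portal nodes*. They compute a statistic $\widehat R_j^2$ for each node $j$ and keep the nodes for which it is large. Their main result, Theorem 1, states that with probability tending to one the retained set contains every portal node and has controlled size. They reach it by showing, under all three of their conditions, that $\widehat R_j^2$ is uniformly close to an explicit expression $R_j^2$ with four terms and a matrix inverse. The details are in a supplement that was not available to us, so our comparisons refer to the route set out in their main text. We know of no other proof.

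The explicit expression, however, need not be estimated at all. The square roots $\widehat R_j$ and $R_j$ are cosines of the angle between the same vector and the same subspace, measured in an empirical and a population inner product. Everything takes place in a space of dimension at most $p+2$, where $p$ is the number of covariates. One scalar tail bound shows that the two inner products nearly agree on this space, whatever the network is. Hence no perturbation bound for matrix inverses, no Hanson–Wright inequality and no eigenvalue condition enters the stochastic part of the proof. The size of the retained set is then controlled by the Cauchy–Schwarz inequality.

The ingredients have precedents. The stability of principal angles under near-isometries is known from randomized linear algebra; see Avron et al. (2014) and Jiao et al. (2019). Our tail bound is the usual Bernstein argument, and the Gaussian linearization in it is standard (Vershynin, 2018, Chapter 2; Wainwright, 2019, Chapter 2). Counting the selected variables through the sum of their population utilities is the method of Fan and Song (2010, Theorem 5). Our contribution is to reduce the network problem to these elementary steps, all of which are proved below.

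Section 2 gives the model, the conditions and the results. Section 3 concludes, and the Appendix contains the proofs.

## 2. PORTAL NODES SCREENING

### 2.1. Model and Notations

Let $W=(w_{ij})\in\mathbb R^{N\times N}$ be the nonrandom row-normalized adjacency matrix. Thus $w_{ij}>0$ when node $i$ follows node $j$, and $w_{ii}=0$. Write $W_{\cdot j}$ for its $j$th column. The responses $Y_t=(Y_{1t},\dots,Y_{Nt})^\top$ satisfy
$$Y_t=WDY_t+Z_t\gamma+\mathcal E_t,\qquad 1\le t\le T. \tag{2.1}$$
Here $D=\mathrm{diag}(d_1,\dots,d_N)$, the covariate matrix $Z_t\in\mathbb R^{N\times p}$ has rows $Z_{it}^\top$, and $\mathcal E_t=(\varepsilon_{1t},\dots,\varepsilon_{Nt})^\top$ is the noise. The matrix $S=I-WD$ is assumed invertible. The set of portal nodes is $\mathcal M=\{j:d_j\ne0\}$.

The pairs $(Z_t,\mathcal E_t)$ are independent over $t$, and the covariates are exogenous in the sense that $Z_t$ is uncorrelated with $\mathcal E_t$. The quantities $p$, $\gamma$, $\sigma_e^2=\mathrm{var}(\varepsilon_{it})>0$ and the nonsingular matrix $\Sigma_Z=\mathrm{cov}(Z_{it})$ do not depend on $N$. Some of these conventions are implicit in Zhu et al. (2019). Together with Condition (C1) below, they give
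$$\Sigma_Y=\mathrm{cov}(Y_t)=(\sigma_{Y,ij})=c_{\gamma e}S^{-1}(S^{-1})^\top,\qquad c_{\gamma e}=\gamma^\top\Sigma_Z\gamma+\sigma_e^2 .$$
We write $|x|$ for the Euclidean norm of a vector and $e_j$ for the $j$th coordinate vector. All limits are taken as $N\to\infty$.

### 2.2. The Screening Measure

Stack $W_{\cdot j}Y_{jt}$ over $t$ to form $\mathbb X_j\in\mathbb R^{NT}$, and stack $(Y_t,Z_t)$ to form $\widetilde{\mathbb Y}\in\mathbb R^{NT\times(p+1)}$. Let $\Pi$ be the orthogonal projection onto the column space of $\widetilde{\mathbb Y}$. For a threshold $c$, the screening rule is
$$\widehat R_j^2=\frac{|\Pi\mathbb X_j|^2}{|\mathbb X_j|^2},\qquad \widehat{\mathcal M}=\{j:\widehat R_j^2>c\}. \tag{2.2}$$
The population measure is
$$R_j^2=\frac{1}{\kappa_{1j}\sigma_{Y,jj}}\Big\{\frac{\kappa_{2j}^2}{c_y}+\frac{c_z}{N}\Big(\kappa_{3j}-\frac{\kappa_{2j}c_s}{c_y}\Big)^2\Big\}, \tag{2.3}$$
where
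$$\kappa_{1j}=|W_{\cdot j}|^2,\quad \kappa_{2j}=e_j^\top\Sigma_YW_{\cdot j},\quad \kappa_{3j}=e_j^\top S^{-1}W_{\cdot j},\quad c_y=\mathrm{tr}(\Sigma_Y),\quad c_s=\mathrm{tr}(S^{-1}),$$
$$c_z=\gamma^\top\Sigma_Z\widetilde\Sigma_{zy}^{-1}\Sigma_Z\gamma,\qquad \widetilde\Sigma_{zy}=\Sigma_Z-N^{-1}c_y^{-1}c_s^2\,\Sigma_Z\gamma\gamma^\top\Sigma_Z .$$
Expanding the square gives formula (2.7) of Zhu et al. (2019). We denote the nonnegative square roots by $\widehat R_j$ and $R_j$.

Finally, let $q_j=W_{\cdot j}/|W_{\cdot j}|$ and $Q=(q_1,\dots,q_N)$. For a node without followers we set $q_j=0$ and $\widehat R_j=R_j=0$.

### 2.3. Screening Consistency Property

Conditions (C1)–(C3) are those of Zhu et al. (2019). Condition (C3′) is an alternative to (C3).

**(C1)** (Sub-Gaussian Distribution) The $\varepsilon_{it}$ are i.i.d., the $Z_{it}$ are i.i.d., and both have mean zero. For a fixed $s<\infty$ and all $a\in\mathbb R$, $b\in\mathbb R^p$,
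$$E\exp(a\varepsilon_{it})\le\exp(s^2a^2/2),\qquad E\exp(b^\top Z_{it})\le\exp(s^2|b|^2/2).$$

**(C2)** (Minimum Signal) $R_j^2\ge c_*$ for every $j\in\mathcal M$, where $c_*\asymp N^{\zeta-1}$ and $0<\zeta\le1$.

**(C3)** (Regularity) $\lambda_{\min}(\Sigma_Y)$ is bounded away from zero, and $\lambda_{\max}(\Sigma_Y)=O(N^\tau)$ with $0\le\tau<\min\{\zeta,1/2\}$.

**(C3′)** (Follower Overlap) $\lambda_{\max}(Q^\top Q)=O(N^\tau)$ with $0\le\tau<\zeta$.

The entries of $Q^\top Q$ are the cosine similarities between the weighted follower lists of two nodes. Hence (C3′) involves only the observed network. It plays the role of the eigenvalue condition on the design in Fan and Lv (2008).

**Remark 1.** Zhu et al. (2019) write $O(\cdot)$ for the orders of both the signal and $T$. We read these as exact orders. For $T$, their discussion of the theorem says that a minimum growth rate is intended. For the signal, an upper bound alone would make the theorem false. Indeed, take a directed cycle with an unbounded number of the $d_j$ equal to $1/2$ and the rest zero. The singular values of $S$ lie in $[1/2,3/2]$, so (C3) holds with $\tau=0$. Any signal level is $O(N^{\zeta-1})$ with $\zeta=1$, yet no set of size $O(1)$ contains $\mathcal M$.

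The theorem rests on two propositions, neither of which restricts the network. The first controls the sampling error.

**Proposition 1.** *Under (C1), there is a constant $C_1>0$, not depending on $N$, $T$, $W$ or $D$, such that for every $\delta>0$,*
$$P\Big(\max_j|\widehat R_j-R_j|>\delta\Big)\le2(p+2)^2N\exp(-C_1T\delta^2). \tag{2.4}$$

See Appendix A.2 for the proof. The second proposition, proved in Appendix A.3, bounds the signals.

**Proposition 2.** *Under (C1), with $C_2=5c_{\gamma e}/\sigma_e^2$, every node $j$ satisfies*
$$R_j^2\le C_2\Big(\frac{q_j^\top\Sigma_Yq_j}{\mathrm{tr}(\Sigma_Y)}+\frac1N\Big). \tag{2.5}$$
*Consequently,*
$$\sum_{j=1}^NR_j^2\le C_2\Big[1+\min\Big\{\frac{\lambda_{\max}(\Sigma_Y)}{\lambda_{\min}(\Sigma_Y)},\ \lambda_{\max}(Q^\top Q)\Big\}\Big]. \tag{2.6}$$

**Theorem 1.** *Assume (C1), (C2), and either (C3) or (C3′). Suppose that $T/(N^{1-\zeta}\log N)\to\infty$, and take $c=c_*/2$ in (2.2). Then there is a nonrandom $m_{\max}=O(N^{1+\tau-\zeta})$ such that*
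$$P(\mathcal M\subset\widehat{\mathcal M})\to1, \tag{2.7}$$
$$P(|\widehat{\mathcal M}|\le m_{\max})\to1. \tag{2.8}$$

Appendix A.4 gives the proof. Suppose that $T$ is at least of order $(N^{2-2\zeta}\log N)^\xi$ for some $\xi>1$. Then $T/(N^{1-\zeta}\log N)$ is at least of order $(\log N)^{\xi-1}$, so Theorem 1 contains Theorem 1 of Zhu et al. (2019). Their Proposition 1 also follows, because for such $T$ the bound (2.4) gives
$$\max_j|\widehat R_j^2-R_j^2|\le2\max_j|\widehat R_j-R_j|=o_p(N^{\zeta-1}).$$
Fewer periods suffice here because we need accuracy only of order $\sqrt c$ for $\widehat R_j$, rather than of order $c$ for $\widehat R_j^2$.

**Remark 2.** Under (C1) and (C3), inequality (2.5) gives $\max_jR_j^2=O(N^{\tau-1})$. This is $o(c_*)$, since $\tau<\zeta$. Therefore *(C1)–(C3) force $\mathcal M$ to be empty for all large $N$*, and (2.7) is vacuous under the original conditions. Our proof of (2.8) uses only $c\asymp N^{\zeta-1}$, so under (C3) the theorem holds for every threshold of this order, including $c=c_*$. The Appendix never uses the emptiness of $\mathcal M$ or the upper bounds on $\tau$.

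**Remark 3.** Under (C3′), both conclusions have content. Suppose that each node follows exactly one other node, and that node 1 has $k\asymp N^\zeta$ followers. The columns of $W$ have disjoint supports, so (C3′) holds with $\tau=0$. Let $d_1=1$, let the other $d_j$ vanish, and let $\gamma=0$. Then $Y_t=\mathcal E_t+\varepsilon_{1t}W_{\cdot1}$, and (2.3) gives $R_1^2=k/(N+k)\asymp N^{\zeta-1}$. Thus (C2) holds with $\mathcal M=\{1\}$, while $m_{\max}=O(N^{1-\zeta})=o(N)$.

## 3. CONCLUDING REMARKS

Viewing the screening measure as a squared cosine has three consequences in the setting of Section 2.

- The sampling error is controlled by one scalar tail bound, uniformly over networks and influence coefficients.
- The screening theorem of Zhu et al. (2019) holds as soon as $T\gg N^{1-\zeta}\log N$.
- Condition (C3), which together with (C2) excludes portal nodes, can be replaced by (C3′) without changing the argument.

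We have not treated the separate result of Zhu et al. (2019) on post screening likelihood estimation. Lagged responses among the covariates also fall outside (C1). Covering them would require a version of Lemma 2 below for dependent periods and a new calculation of the population measure.

## APPENDIX

Condition (C1) is in force throughout. Nodes without followers satisfy the bounds trivially, so in A.1–A.3 we consider only nodes with $W_{\cdot j}\neq0$.

### A.1. Two Lemmas

Let $\mathcal H$ be the space of nonrandom linear maps $U:\mathbb R^{N\times p}\times\mathbb R^N\to\mathbb R^N$, and write $U_t=U(Z_t,\mathcal E_t)$. Define
$$\langle U,V\rangle=E(U_t^\top V_t),\qquad \langle U,V\rangle_T=\frac1T\sum_{t=1}^TU_t^\top V_t .$$
The covariance of $(Z_t,\mathcal E_t)$ is nonsingular and free of $t$, so the first form is an inner product. Let $\|\cdot\|$ and $\|\cdot\|_T$ be the associated norm and seminorm. Put $\cos(U,V)=\langle U,V\rangle/(\|U\|\|V\|)$ and define $\cos_T$ likewise, with $0/0=0$.

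By (2.1), the vectors $Y_t$, $Z_tb$ and $W_{\cdot j}Y_{jt}$ are linear in $(Z_t,\mathcal E_t)$. Call the corresponding elements $Y$, $Zb$ and $X^j$, and let
$$\mathcal V=\{aY+Zb:a\in\mathbb R,\ b\in\mathbb R^p\}.$$
For $V=aY+Zb$, the noise part $aS^{-1}\mathcal E_t$ of $V_t$ is uncorrelated with the rest. Hence
$$\|V\|^2\ge a^2E|S^{-1}\mathcal E_t|^2=\|aY\|^2/h^2,\qquad h=c_{\gamma e}^{1/2}/\sigma_e\ge1 .$$
With the triangle inequality, this gives
$$\|aY\|\le h\|V\|,\qquad \|Zb\|\le2h\|V\|. \tag{A.1}$$
In particular, $\mathcal V$ has dimension $p+1$.

**Lemma 1.** *We have $\widehat R_j=\sup_{V\in\mathcal V}\cos_T(X^j,V)$ and $R_j=\sup_{V\in\mathcal V}\cos(X^j,V)$.*

*Proof.* The largest cosine between a vector and the elements of a subspace is the length of its projection divided by its own length. Stacking over $t$ sends $X^j$ to $\mathbb X_j$ and $\mathcal V$ onto the column space of $\widetilde{\mathbb Y}$. This proves the first identity.

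For the second, note that $\|X^j\|^2=\kappa_{1j}\sigma_{Y,jj}$, $\|Y\|^2=c_y$ and $\langle X^j,Y\rangle=\kappa_{2j}$. For any nonrandom $N\times N$ matrix $B$ we have $E(Z_t^\top BY_t)=\mathrm{tr}(BS^{-1})\Sigma_Z\gamma$. Taking $B=I$ and $B=W_{\cdot j}e_j^\top$ gives
$$E(Z_t^\top Y_t)=c_s\Sigma_Z\gamma,\qquad E(Z_t^\top X_t^j)=\kappa_{3j}\Sigma_Z\gamma .$$
Thus the $p$ columns of $Z_t-(c_s/c_y)Y_t\gamma^\top\Sigma_Z$ form a basis of the orthogonal complement of $Y$ in $\mathcal V$. Their Gram matrix is $N\widetilde\Sigma_{zy}$, which is therefore invertible. Their inner products with $X^j$ form the vector $(\kappa_{3j}-\kappa_{2j}c_s/c_y)\Sigma_Z\gamma$. So the two terms in braces in (2.3) are the squared lengths of the projections of $X^j$ onto $Y$ and onto this complement. ∎

**Lemma 2.** *There is a constant $K\ge1$, depending only on $s$, $\sigma_e$ and $\Sigma_Z$, such that for all $U,V\in\mathcal H$ with $\|U\|=\|V\|=1$ and all $0<x\le1$,*
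$$P\big(|\langle U,V\rangle_T-\langle U,V\rangle|>x\big)\le2\exp\{-Tx^2/(4K^2)\}.$$

*Proof.* By (C1) and independence across nodes, there is $K_0\ge1$ such that $Ee^L\le\exp(K_0EL^2)$ whenever $L$ is a linear form in $Z_t$ alone or in $\mathcal E_t$ alone. A general linear form in $(Z_t,\mathcal E_t)$ is a sum $L=L_1+L_2$ of two uncorrelated forms of these kinds. Hence
$$Ee^L\le(Ee^{2L_1}Ee^{2L_2})^{1/2}\le\exp(2K_0EL^2).$$
Put $K=16K_0$ and let $g$ be an independent standard normal variable. If $EL^2=1$, then
$$E\exp(L^2/K)=E\exp\big(gL\sqrt{2/K}\big)\le E\exp(g^2/4)=\sqrt2 .$$

Now $|U_t^\top V_t|\le(|U_t|^2+|V_t|^2)/2$. The right side is a convex combination of squares of linear forms with unit variance, the weights being half the variances of the coordinates of $U_t$ and $V_t$. By convexity of the exponential, $\eta_t=U_t^\top V_t/K$ satisfies $Ee^{|\eta_t|}\le2$, however these coordinates depend on one another.

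For $|\lambda|\le1$, the exponential series then gives
$$Ee^{\lambda\eta_t}\le1+\lambda E\eta_t+\lambda^2E(e^{|\eta_t|}-1)\le\exp(\lambda E\eta_t+\lambda^2).$$
The $\eta_t$ are independent. Applying Markov's inequality to $\exp\{\lambda\sum_t(\eta_t-E\eta_t)\}$ with $\lambda=\pm x/(2K)$ proves the lemma. ∎

### A.2. Proof of Proposition 1

Both $\widehat R_j$ and $R_j$ lie in $[0,1]$, so we may assume $\delta\le1$. Fix $j$, put $r=p+2$, and choose a nonrandom orthonormal basis of the span of $X^j$ and $\mathcal V$. It has at most $r$ elements. By Lemma 2, outside an event of probability at most $2r^2\exp\{-T\delta^2/(16r^2K^2)\}$, the two inner products differ by at most $\delta/(2r)$ on every pair of basis elements.

The coefficient vector of a unit element has $\ell_1$ norm at most $\sqrt r$. Hence, outside that event,
$$|\langle U,V\rangle_T-\langle U,V\rangle|\le\delta/2$$
for all $U,V$ in the span with $\|U\|=\|V\|=1$. In particular, $\|U\|_T^2$ and $\|V\|_T^2$ lie in $[1-\delta/2,1+\delta/2]$, and so does their geometric mean $\|U\|_T\|V\|_T$. Since $|\cos_T|\le1$,
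$$|\cos_T(U,V)-\cos(U,V)|\le\big|1-\|U\|_T\|V\|_T\big|+\big|\langle U,V\rangle_T-\langle U,V\rangle\big|\le\delta .$$
Take $U=X^j/\|X^j\|$ and the supremum over unit $V\in\mathcal V$. Lemma 1 gives $|\widehat R_j-R_j|\le\delta$. A union bound over $j$ proves (2.4) with $C_1=(4rK)^{-2}$. ∎

### A.3. Proof of Proposition 2

Let $V=aY+Zb$ have unit norm. Since $\langle X^j,V\rangle=|W_{\cdot j}|\,E(Y_{jt}\,q_j^\top V_t)$, the Cauchy–Schwarz and triangle inequalities give
$$\cos(X^j,V)\le\big\{E(q_j^\top V_t)^2\big\}^{1/2}\le\|aY\|\Big(\frac{q_j^\top\Sigma_Yq_j}{c_y}\Big)^{1/2}+\frac{\|Zb\|}{\sqrt N}.$$
The last term uses $\mathrm{cov}(Z_tb)=N^{-1}\|Zb\|^2I$. By (A.1), $\|aY\|^2+\|Zb\|^2\le5h^2=C_2$. So (2.5) follows from Lemma 1 and the Cauchy–Schwarz inequality in $\mathbb R^2$.

For (2.6), note that $\sum_jq_j^\top\Sigma_Yq_j=\mathrm{tr}(\Sigma_YQQ^\top)\le c_y\lambda_{\max}(Q^\top Q)$. The same sum is also at most $N\lambda_{\max}(\Sigma_Y)\le c_y\lambda_{\max}(\Sigma_Y)/\lambda_{\min}(\Sigma_Y)$. ∎

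### A.4. Proof of Theorem 1

Since $cT/\log N\to\infty$, Proposition 1 shows that $\max_j|\widehat R_j-R_j|\le\sqrt c/3$ with probability tending to one. We work on this event.

If $j\in\mathcal M$, then $R_j\ge\sqrt{2c}$ by (C2). Hence $\widehat R_j\ge(\sqrt2-1/3)\sqrt c>\sqrt c$, which proves (2.7).

If $j\in\widehat{\mathcal M}$, then $R_j>2\sqrt c/3$. Hence
$$|\widehat{\mathcal M}|\le m_{\max}:=\frac{9}{4c}\sum_{j=1}^NR_j^2 .$$
By (2.6), the sum is $O(N^\tau)$ under either (C3) or (C3′). Thus $m_{\max}=O(N^{1+\tau-\zeta})$, which proves (2.8). ∎

## References

Avron, H., Boutsidis, C., Toledo, S., and Zouzias, A. (2014), "Efficient dimensionality reduction for canonical correlation analysis," *SIAM Journal on Scientific Computing*, 36, S111–S131. arXiv:1209.2185.

Fan, J. and Lv, J. (2008), "Sure independence screening for ultrahigh dimensional feature space," *Journal of the Royal Statistical Society, Series B*, 70, 849–911.

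Fan, J. and Song, R. (2010), "Sure independence screening in generalized linear models with NP-dimensionality," *Annals of Statistics*, 38, 3567–3604.

Jiao, Y., Li, G., and Gu, Y. (2019), "Compressed subspace learning based on canonical angle preserving property," arXiv:1907.06166.

Ma, Y., Lan, W., Leng, C., Li, T., and Wang, H. (2025), "Supervised centrality via sparse network influence regression: an application to the 2021 Henan floods' social network," *Annals of Applied Statistics*, 19, 1734–1752.

Peng, S. (2019), "Heterogeneous endogenous effects in networks," arXiv:1908.00663.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.

Wainwright, M. J. (2019), *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*, Cambridge University Press.

Wu, Y., Lan, W., Zou, T., and Tsai, C.-L. (2022), "Inward and outward network influence analysis," arXiv:2205.07297.

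Zhu, X., Chang, X., Li, R., and Wang, H. (2019), "Portal nodes screening for large scale social networks," *Journal of Econometrics*, 209, 145–157.

Zhu, X., Pan, R., Li, G., Liu, Y., and Wang, H. (2017), "Network vector autoregression," *Annals of Statistics*, 45, 1096–1123.
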